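# The cost of the sine window in the MDCT: multiplicative complexity of one frame, and a reduced operation count for streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the sine window adds to the cost of the modified discrete cosine transform (MDCT), and find answers of opposite sign in the two usual measures. For linear algorithms in which rational operations are free, we prove that one windowed frame of even size $N$ requires $(3-o(1))N$ multiplications, against fewer than $2N$ without the window. For $N=2^m$ the minimum lies between $3N-2m-2$ and $3N-m-1$. When all real additions and multiplications are counted, we show that a stream of overlapping frames of size $N=2^m\ge4$ can be windowed and transformed in $T(N)+\lfloor 2N/3\rfloor$ operations per frame, where $T(N)$ is the Shao–Johnson count for the type-IV discrete cosine transform (DCT-IV). This is below their count $T(N)+N$ for the MDCT with no window. The algorithm has a logarithmic bound on rounding-error growth, and its transpose computes the inverse, including overlap-add, at the same cost.

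## I. Introduction

Shao and Johnson [1] showed that a DCT-IV of size $N=2^m$ can be computed in

$$T(N)=\tfrac{17}{9}Nm+\tfrac{31}{27}N+\tfrac29(-1)^m m-\tfrac4{27}(-1)^m \tag{1}$$

real additions and multiplications (*flops*), and an MDCT in $T(N)+N$. Their MDCT has no window. An audio coder first multiplies its $2N$ samples by a window, and with the standard sine window it computes

$$X_k=\sum_{n=0}^{2N-1}x_n\sin\!\Big[\frac{\pi}{2N}\Big(n+\frac12\Big)\Big]\cos\!\Big[\frac\pi N\Big(n+\frac12+\frac N2\Big)\Big(k+\frac12\Big)\Big],\qquad 0\le k<N. \tag{2}$$

How many multiplications does this window *force* an algorithm to perform?

Many fast algorithms merge the sine window into a subsequent transform [2]–[7]. The closest to our work is that of Malvar [3], whose structure uses a modified DCT-IV and some extra additions, but no extra multiplications. He concluded that the windowed transform has the same multiplicative complexity as the DCT-IV. That conclusion rests on the counts of particular fast algorithms. The true minimum, in Winograd's sense [8], has been determined for Fourier and cosine transforms [9]–[11], but we know of no such result for (2).

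Let $\mu(A)$ be the least number of multiplications by irrational constants in a linear algorithm for $x\mapsto Ax$, where rational linear combinations are free.

**Theorem 1.** *Let $N$ be even and let $A$ be the $N\times2N$ matrix of a single frame (2). Then*

$$3N-2\ell(N)\le\mu(A)\le 3N-\ell(N),$$

*where $\ell(N)$, defined in Sec. III-B, satisfies $\ell(N)=o(N)$ and $\ell(2^m)=m+1$. Without the window, $2N-1$ multiplications suffice.*

Thus the window raises the multiplicative complexity of a frame by about half. For $N=1024$, it requires between 3050 and 3061 multiplications, against at most 2047 without the window.

The picture is reversed when all flops are counted and consecutive frames, which overlap by $N$ samples, may share work.

**Theorem 2.** *For $N=2^m\ge4$, the transform (2) of a stream can be computed in*

$$T(N)+\lfloor 2N/3\rfloor \tag{3}$$

*flops per frame, keeping $N/2$ numbers between frames. As in [1], negations and precomputed constants are not counted. The windowed inverse with overlap-add can be computed in the same number of flops.*

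Table I compares (3) with the alternatives. The "folded window" column spends one multiplication and one addition per sample on windowing and folding, and absorbs the leftover factors into the DCT-IV of [1].

The "merged window" column is a deliberately generous baseline. We have not checked the addition count of [3], so we credit the merging idea with seven flops per pair of samples, which Sec. IV-B shows to be optimal for such a stage. We then follow it with the rescaled FFT of Johnson and Frigo [12]. The count (3) is lower still, by $\lfloor N/6\rfloor$. What is new here is a merged stage that delivers half of its outputs at arbitrary scales for free, and a transform that exploits those scales.

**Table I.** Flops per frame.

| $N$ | no window [1] | folded window | merged window | new algorithm |
|---:|---:|---:|---:|---:|
| 8 | 62 | 70 | 60 | 59 |
| 16 | 156 | 172 | 152 | 150 |
| 32 | 370 | 402 | 364 | 359 |
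| 64 | 864 | 928 | 852 | 842 |
| 128 | 1966 | 2094 | 1944 | 1923 |
| 256 | 4420 | 4676 | 4376 | 4334 |
| 512 | 9802 | 10314 | 9716 | 9631 |
| 1024 | 21544 | 22568 | 21372 | 21202 |
| 2048 | 46950 | 48998 | 46608 | 46267 |

The leading term of (1) has since been improved [13], [14], and a recent preprint obtains $o(N\log N)$ in exact arithmetic [15]. Theorem 2 concerns exact counts and makes no claim on the leading term. It calls scaled DCTs only as black boxes, so faster ones can be substituted. The lower bound of Theorem 1 applies to every linear algorithm.

Section II collects the facts we use from [1], and Sec. III proves Theorem 1. Sections IV and V derive the streaming algorithm and analyze its cost and accuracy. Section VI treats the inverse.

## II. Review of the rescaled DCT-IV

The DCT-IV is the invertible $N\times N$ matrix with entries $\cos[\frac\pi N(n+\frac12)(k+\frac12)]$. The MDCT without a window is a DCT-IV preceded by $N$ additions.

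For $L$ a power of two, [1] gives algorithms for the DCT-III and DST-III of size $L$ in which output $n$ is divided by a positive factor $s_{4L,2n+1}$. Each takes the same number $S(L)$ of flops, and

$$T(2L)=8L-2+2S(L). \tag{4}$$

Reversing the edges of a linear network transposes its matrix. This preserves the number of multiplications, and also the number of additions if there are as many inputs as outputs [16, Sec. VI]. Hence, given the scaled inputs $s_{4L,2n+1}\,\xi_n$, each of the two families

$$\sum_{n<L}\xi_n\cos\frac{\pi r(n+\frac12)}{L}\quad(0\le r<L),\qquad \sum_{n<L}\xi_n\sin\frac{\pi r(n+\frac12)}{L}\quad(0<r\le L) \tag{5}$$

can be computed in $S(L)$ flops. These are the DCT-II and DST-II.

## III. Multiplicative complexity of one frame

A linear algorithm with $M$ multiplications forms products $p_i=c_if_i$ for $i=1,\dots,M$. Each $c_i$ is irrational, and each $f_i$ is a rational combination of the inputs and the earlier products. The output is $Rx+R'p$ with rational matrices $R,R'$. In particular, multiplications may be nested.

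### A. A lower bound for arbitrary matrices

The following lemma combines Winograd's row and column arguments [8] and keeps track of the multiplications that both of them count.

Let $B$ be a real $a\times b$ matrix, and put

$$V_*=\{v\in\mathbb Q^b: Bv\in\mathbb Q^a\},\qquad W_*=\{w\in\mathbb Q^a:B^Tw\in\mathbb Q^b\}.$$

A *staircase* of length $t$ is a list of pairs of rational vectors $(w_1,v_1),\dots,(w_t,v_t)$ such that $w_i^TBv_j$ is rational for $i<j$ and irrational for $i=j$.

**Lemma 1.** *If $B$ has no staircase longer than $t$, then*

$$\mu(B)\ge(a-\dim W_*)+(b-\dim V_*)-t.$$

*Proof.* Given an algorithm with $M$ multiplications, define for $0\le i\le M$

$$V_i=\{v\in\mathbb Q^b:p_1(v)=\dots=p_i(v)=0\},\qquad W_i=\{w\in\mathbb Q^a:(w^TR')_j=0\text{ for all }j>i\}.$$

On $V_{i-1}$ the form $f_i$ is rational, so $V_i$ has codimension at most one in $V_{i-1}$. Clearly $W_{i-1}$ has codimension at most one in $W_i$.

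We have $V_0=\mathbb Q^b$ and $V_M\subseteq V_*$, so the spaces $V_i$ shrink at no fewer than $b-\dim V_*$ steps. We have $W_0\subseteq W_*$ and $W_M=\mathbb Q^a$, so the spaces $W_i$ grow at no fewer than $a-\dim W_*$ steps. Both therefore happen at no fewer than $(a-\dim W_*)+(b-\dim V_*)-M$ steps.

At each such step, choose $v_i\in V_{i-1}\setminus V_i$ and $w_i\in W_i\setminus W_{i-1}$. For $v\in V_{i-1}$,

$$w_i^TBv=w_i^TRv+(w_i^TR')_i\,c_i\,f_i(v).$$

This is irrational for $v=v_i$. It is rational for every later $v_j$, since $v_j\in V_i$. The chosen pairs form a staircase, so there are at most $t$ of them. ∎

### B. Symmetry of the windowed MDCT

Label column $n$ of $A$ by $\nu=2n+1+N$, and put $\psi_\nu=\pi\nu/2N$. Since $N$ is even, $\nu$ runs through the odd residues modulo $4N$. The column $a_\nu$ has entries

$$(a_\nu)_k=\sin\Big(\frac{\psi_\nu}2-\frac\pi4\Big)\cos\big(k+\tfrac12\big)\psi_\nu=\frac{\sin(k+1)\psi_\nu-\sin k\psi_\nu-\cos(k+1)\psi_\nu-\cos k\psi_\nu}{2\sqrt2}, \tag{6}$$

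which depend only on $\nu$ modulo $4N$.

These entries lie in the field $E=\mathbb Q(\cos\frac{\pi}{4N})$. Its Galois group is

$$G=\{u\in(\mathbb Z/8N)^\times:u\equiv1\bmod4\},$$

where $u$ acts by restricting the automorphism $\gamma_u:e^{i\pi/4N}\mapsto e^{iu\pi/4N}$. This automorphism fixes $i$, and sends $\sqrt2$ to $\eta(u)\sqrt2$ with $\eta(u)=\pm1$. By (6), $\gamma_u(a_\nu)=\eta(u)a_{u\nu}$.

Let $G$ act on the basis vectors of $\mathbb Q^{2N}$ by $u\cdot e_\nu=\eta(u)e_{u\nu}$. Then

$$\gamma_u(Av)=A(u\cdot v)\qquad\text{for all }v\in\mathbb Q^{2N}. \tag{7}$$

The space $\mathbb Q^{2N}$ is the direct sum of two $G$-modules $U_+$ and $U_-$, spanned by the $e_\nu$ with $\nu\equiv1$ and $\nu\equiv-1\pmod 4$. They are isomorphic under $\nu\mapsto-\nu$. We define $\ell(N)$ to be the number of irreducible summands of $U_+$ over $\mathbb Q$. The signs $\eta(u)$ do not change the submodules, so they do not affect this number.

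We need one more property of the columns. The first form in (6) gives

$$a_{-\nu}=\rho_\nu a_\nu,\qquad\rho_\nu=\tan\frac{\pi(\nu+N)}{4N},$$

and hence

$$Ax=\sum_{\nu\equiv1\ (4)}(x_\nu+\rho_\nu x_{-\nu})\,a_\nu. \tag{8}$$

The $N$ columns in (8) are nonzero multiples of the $N$ columns of the DCT-IV, so they are linearly independent. Moreover, every $\rho_\nu$ is irrational. Indeed, the only rational tangents of rational multiples of $\pi$ are $0$ and $\pm1$, and these values would require the even number $N$ to divide the odd number $\nu+N$.

### C. The lower bound

We apply Lemma 1 to $A$.

If $w\in W_*$, then $w^Ta_\nu$ and $\rho_\nu w^Ta_\nu$ are both rational, so $w^Ta_\nu=0$ for every $\nu$. Thus $W_*=0$.

By (8) and the irrationality of $\rho_\nu$, the map $A$ is injective on $\mathbb Q^{2N}$. By (7), $G$ therefore fixes every vector of $V_*$. So $V_*$ is a submodule with exactly $\dim V_*$ irreducible summands.

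Given a staircase of length $t$, put

$$Y_i=\{v\in\mathbb Q^{2N}:w_j^TAv\in\mathbb Q\text{ for all }j\le i\}.$$

By (7), each $Y_i$ is a submodule, and each contains $V_*$. Since $v_i\in Y_{i-1}\setminus Y_i$, the chain $\mathbb Q^{2N}=Y_0\supset Y_1\supset\dots\supset Y_t$ is strictly decreasing. Each step loses an irreducible summand, so $t\le2\ell(N)-\dim V_*$. Lemma 1 gives

$$\mu(A)\ge N+(2N-\dim V_*)-(2\ell(N)-\dim V_*)=3N-2\ell(N).$$

### D. The upper bound

The next lemma is the usual reduction to polynomial products [8]–[11], stated in the form we need.

**Lemma 2.** *Let $B$ be a matrix over $E$ with $b$ columns. Suppose that $G$ acts linearly on $\mathbb Q^b$, with $\ell$ irreducible summands, and that $\gamma_u(Bv)=B(u\cdot v)$ for all $u\in G$ and $v\in\mathbb Q^b$. Then $\mu(B)\le2b-\ell$.*

*Proof.* Rational changes of basis are free, so it suffices to handle an irreducible summand $U$ of dimension $d$ with $2d-1$ multiplications. Since $G$ is abelian, $\mathbb Q[G]$ acts on $U$ through a field $\mathbb Q(\alpha)$ of degree $d$, and we identify $U$ with this field.

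By the normal basis theorem, $E$ contains exactly one copy of $U$. Fix a $G$-linear embedding $h:U\to E$. Every row of $B$ restricts to a $G$-linear map $U\to E$, and so has the form $v\mapsto h(\kappa v)$ with $\kappa\in\mathbb Q(\alpha)$. In the basis $1,\alpha,\dots,\alpha^{d-1}$, every output is therefore a rational combination of the $d$ forms $\sum_i h(\alpha^{i+j})x_i$, $0\le j<d$.

Solve the Vandermonde system $h(\alpha^n)=\sum_{q=1}^{2d-1}c_qq^n$, $0\le n\le2d-2$. Then

$$\sum_i h(\alpha^{i+j})x_i=\sum_{q=1}^{2d-1}q^j\cdot c_q\Big(\sum_iq^ix_i\Big),$$

which uses at most $2d-1$ irrational multiplications. ∎

To compute $Ax$, form the $N$ coefficients in (8), using $N$ multiplications. Then apply Lemma 2 to the restriction of $A$ to $U_+$, using $2N-\ell(N)$ more. This gives $\mu(A)\le3N-\ell(N)$.

Each $\gamma_u$ also permutes the columns of the DCT-IV up to sign. Lemma 2 therefore gives at most $2N-1$ multiplications for the DCT-IV, and hence for the MDCT without a window.

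### E. The size of $\ell(N)$

The orbits of $G$ on the residues $\nu\equiv1\pmod4$ correspond to the odd divisors $g=\gcd(\nu,N)$ of $N$. On the orbit of $g$, the group acts regularly through its quotient

$$G_g=\{u\in(\mathbb Z/(4N/g))^\times:u\equiv1\bmod4\}.$$

The irreducible summands of $\mathbb Q[G_g]$ correspond to the conjugacy classes of characters of $G_g$. A character of order $k$ gives a summand of dimension $\varphi(k)$.

If $N=2^m$, there is one orbit and $G_1$ is cyclic of order $N$. Hence $\ell(N)=m+1$.

In general, $G_g$ is a product of at most $\omega$ cyclic groups, where $\omega$ is the number of primes dividing $N$. It therefore has at most $k^\omega$ characters of order $k$. For fixed $k$, both $k^\omega$ and the number of orbits are $N^{o(1)}$, by the divisor bound. For fixed $D$, only finitely many $k$ have $\varphi(k)\le D$, so $U_+$ has only $N^{o(1)}$ summands of dimension at most $D$. It has at most $N/D$ others. Since $D$ is arbitrary, $\ell(N)=o(N)$. This completes the proof of Theorem 1.

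## IV. Windowed MDCT from a Hartley transform

We now count all flops. Put $\chi_n=\pi(2n+1)/N$, and define a type-II Hartley transform of size $N$ by

$$H_j(y)=\sum_{n=0}^{N-1}y_n\cos\Big(j\chi_n-\frac\pi4\Big). \tag{9}$$

Since $H_{j+N}=-H_j$, one value of $j$ from each residue class modulo $N$ suffices.

### A. Merging the window

For $0\le n<N/2$, write $\theta=\chi_n/4\in(0,\pi/4)$, $c=\cos\theta$ and $s=\sin\theta$. Name the four associated samples

$$a'=x_n,\qquad b'=x_{N-1-n},\qquad a=x_{N+n},\qquad b=x_{2N-1-n}.$$

In a stream, $(a',b')$ is the pair $(a,b)$ of the preceding frame. Define

$$\begin{aligned}y_n&=c^2a+cs\,b+s^2a'-cs\,b',\\ y_{N-1-n}&=cs\,a+s^2b-cs\,a'+c^2b'.\end{aligned} \tag{10}$$

We claim that

$$X_k=(-1)^{j+1}H_j(y),\qquad\text{where }4j+1=\pm(2k+1). \tag{11}$$

This identity is a form of the known merger of the window with the first rotations of a DCT-IV [2], [3].

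To verify it, put $f=sa'-cb'$ and $g=ca+sb$, so that $y_n=cg+sf$ and $y_{N-1-n}=sg-cf$. By the symmetries of the cosine, the four samples contribute

$$f\cos\Big[(4j+1)\Big(\frac\pi4+\theta\Big)\Big]-g\cos\Big[(4j+1)\Big(\frac\pi4-\theta\Big)\Big]$$

to (2). With $\beta=j\chi_n-\pi/4$, this equals

$$(-1)^{j+1}\big[f\sin(\beta+\theta)+g\cos(\beta+\theta)\big]=(-1)^{j+1}\big[y_n\cos\beta-y_{N-1-n}\sin\beta\big].$$

Finally, $\chi_{N-1-n}=2\pi-\chi_n$, so $\cos(j\chi_{N-1-n}-\pi/4)=-\sin\beta$. Summing over $n$ gives (11).

### B. Seven-flop sections with one scaled output

Let $\lambda\ne0$ be arbitrary, and let a prime denote a value saved from the preceding frame. Substitution in (10) verifies both of the following procedures:

$$u=b\cot\theta-a,\qquad y_n=a+s^2(u-u'),\qquad\lambda y_{N-1-n}=(\lambda\tan\theta)(u'+y_n); \tag{12}$$

$$\begin{gathered}u=b+a\cot\theta,\qquad p=s^2u,\qquad r=b-p,\\ y_{N-1-n}=p+r',\qquad\lambda y_n=(\lambda\tan\theta)(u-y_{N-1-n}).\end{gathered} \tag{13}$$

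Each uses three multiplications and four additions, and saves one number for the next frame. Use (12) for even $n$ and (13) for odd $n$. In $7N/2$ flops we then obtain *every even-indexed $y_n$ unscaled, and every odd-indexed $y_n$ multiplied by a factor of our choice.*

For $N=2^m\ge4$, seven flops is the minimum for a time-invariant feedforward network that computes the unscaled pair (10).

*Multiplications.* Setting the delayed signals to zero leaves a network for the matrix $P$ with

$$w^TPv=\frac{(w_1+w_2\tau)(v_1+v_2\tau)}{1+\tau^2},\qquad\tau=\tan\theta.$$

The field $\mathbb Q(\tau)$ contains $\cos2\theta$, which has degree $N>2$. Since $1+X^2$ is irreducible over $\mathbb Q$, the number $w^TPv$ is irrational for all nonzero rational $v$ and $w$. Lemma 1 with $t=1$ gives $\mu(P)\ge3$.

*Additions.* Let $z$ denote a delay. The outputs are $(c^2+s^2z)a+cs(1-z)b$ and $cs(1-z)a+(s^2+c^2z)b$. The result of the first or second adder either has at most three terms or is a polynomial in $z$ times a two-term signal. Neither output has this form, and neither is a monomial multiple of the other. Two further adders are therefore needed.

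### C. Hartley transform with half of its inputs scaled

Let $N=4Q$. For $0\le n<N/2$, put $e_n=y_n+y_{n+N/2}$ and $d_n=y_n-y_{n+N/2}$. Since $\chi_{n+N/2}=\chi_n+\pi$, the even-indexed outputs $H_{2j}(y)$ form the size-$N/2$ transform of $e$. For the odd-indexed outputs, define

$$\zeta_n=(d_n+id_{n+Q})\,e^{i(\chi_n-\pi/4)},\qquad Z_r=\sum_{n<Q}\zeta_n\,e^{i\pi r(2n+1)/Q}. \tag{14}$$

Using $\chi_{n+Q}=\chi_n+\pi/2$ in (9), we find

$$H_{4r+1}=\operatorname{Re}Z_r,\qquad H_{-4r-1}=-\operatorname{Im}Z_r. \tag{15}$$

As $r$ runs through the residues modulo $Q$, this gives all odd-indexed outputs.

If $Q=1$, then $Z_0=\zeta_0$. If $Q=2L$, pairing $n$ with $Q-1-n$ gives

$$Z_{\pm r}=\sum_{n<L}(\zeta_n+\zeta_{Q-1-n})\cos\frac{\pi r(n+\frac12)}L\;\pm\;i\sum_{n<L}(\zeta_n-\zeta_{Q-1-n})\sin\frac{\pi r(n+\frac12)}L. \tag{16}$$

Define $\sigma_{Q,n}=\sigma_{Q,Q-1-n}=s_{2Q,2n+1}$ for $n<Q/2$, and $\sigma_{1,0}=1$. Given the numbers $\sigma_{Q,n}\zeta_n$, we evaluate (16) for $-L<r\le L$ using $2Q$ real additions, four real transforms (5), and $2Q-4$ further additions. (No final additions are needed at $r=0$ or $r=L$.) By (4), the cost is

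$$K(Q)=2T(Q)-4Q\quad(Q\ge2),\qquad K(1)=0. \tag{17}$$

We now choose the input scales $\lambda_{N,n}$. For even $n$ they must be $1$. For odd $n$, let $\lambda_{2,1}=1/\sqrt2$ and $\lambda_{4,n}=1$, and for $N\ge8$ let

$$\lambda_{N,n}=\sigma_{Q,\bar n}\cos(\chi_{\bar n}-\pi/4),\qquad\bar n=n\bmod Q. \tag{18}$$

These factors are positive. For $N\ge8$, $Q$ is even, so $\lambda_{N,n}$ has period $Q$ in $n$. Hence the first two levels of butterflies only combine values of equal scale. The choice (18) applies the tangent device of [1], [12] to half of the rotations.

The result is Algorithm 1, in which a tilde marks a value that carries the factor $\lambda_{N,n}$. Its correctness follows from two applications of (14)–(16).

---

**Algorithm 1.** Computes $H(y)$ from $\tilde y_n=\lambda_{N,n}y_n$, for $N=4Q\ge8$ a power of two. Flop counts are in brackets.

1. For $n<N/2$, form $\tilde e_n,\tilde d_n=\tilde y_n\pm\tilde y_{n+N/2}$. $[N]$
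2. For $n<Q$, obtain $\sigma_{Q,n}\zeta_n$ by multiplying $\tilde d_n+i\tilde d_{n+Q}$ by $\sigma_{Q,n}e^{i(\chi_n-\pi/4)}$ if $n$ is even (6 flops), or by $1+i\tan(\chi_n-\pi/4)$ if $n$ is odd (4 flops). $[5N/4]$
3. Obtain the $H_j$ with $j$ odd from (15) and (16). $[K(Q)]$
4. For $n<Q$, form $\tilde e^{(2)}_n,\tilde d^{(2)}_n=\tilde e_n\pm\tilde e_{n+Q}$. $[N/2]$
5. For $n<Q/2$, form $\sigma_{Q/2,n}\zeta^{(2)}_n$, where $\zeta^{(2)}$ is given by (14) at size $N/2$. Its real and imaginary parts are each a linear combination of $\tilde d^{(2)}_n$ and $\tilde d^{(2)}_{n+Q/2}$. $[3N/4]$
6. Obtain the $H_j$ with $j\equiv2\pmod4$ from (15) and (16) at size $N/2$. $[K(Q/2)]$
7. For odd $n<Q$, multiply $\tilde e^{(2)}_n$ by $\lambda_{Q,n}/\lambda_{N,n}$. $[N/8]$
8. Apply the algorithm of size $Q$ to the result, obtaining the $H_j$ with $4\mid j$.

---

For $N=8$, the rotation angle in step 5 is zero, and that step takes a single multiplication.

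There are two base cases. For $N=2$, the outputs are $\tilde y_1\pm y_0/\sqrt2$, which takes 3 flops. For $N=4$, they are $d_0$, $-d_1$ and $(e_1\pm e_0)/\sqrt2$, which takes 8 flops including the butterflies.

## V. Flop counts and accuracy

Let $F(N)$ be the cost of Algorithm 1, and let $C(N)=7N/2+F(N)$ be the total cost per frame. We have $F(2)=3$, $F(4)=8$, and

$$F(8)=8+10+4+4+1+0+1+3=31.$$

Hence $C(4)=22=T(4)+2$ and $C(8)=59=T(8)+5$, in agreement with (3).

For $N\ge16$,

$$F(N)=F(N/4)+\tfrac{29}8N+K(N/4)+K(N/8).$$

Substituting (17) gives

$$C(N)=C(N/4)+2T(N/4)+2T(N/8)+\tfrac{19}4N. \tag{19}$$

On the other hand, (1) satisfies

$$T(N)=3T(N/4)+2T(N/8)+\tfrac{17}4N. \tag{20}$$

To see this, note that the sequences $2^m$, $(-1)^m$ and $m(-1)^m$ solve the homogeneous recurrence, while $\frac{17}9m2^m$ leaves the remainder $\frac{17}9\cdot\frac94N$.

Subtracting (20) from (19), we obtain

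$$C(N)-T(N)=C(N/4)-T(N/4)+N/2.$$

Since $\lfloor N/6\rfloor+N/2=\lfloor2N/3\rfloor$, induction proves (3).

**The baseline in Table I.** The "merged window" column takes $\lambda=1$ in every section and uses

$$H_j+iH_{j-N/2}=e^{i\pi(j/N-1/4)}\sum_{n<N/2}(y_{2n}+iy_{N-1-2n})\,e^{4\pi ijn/N},\qquad0\le j<N/2.$$

The sum is computed by the scaled-output FFT of [12], whose count is given in [16, Sec. IV-A]. Its scale factors are absorbed into the final multiplications, which cost $3N-8$ flops. The total is $T(N)+N/2+2\lfloor N/6\rfloor$.

**Accuracy.** Suppose that every operation and stored constant has relative error at most $\varepsilon$, that there is no overflow or underflow, and that $\varepsilon\log N$ is small. Then the computed output $\hat X$ of a frame $x$ satisfies

$$\|\hat X-X\|_2=O(\varepsilon\log N)\,\sqrt N\,\|x\|_2, \tag{21}$$

where $\sqrt N$ is the order of the norm of the transform.

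For the sections, let $\varrho=\|(a,b,a',b')\|_2$. In (12) and (13), $u$ and $u'$ have size $O(\varrho/s)$ and error $O(\varepsilon\varrho/s)$. They reach the outputs only through a factor $s^2$ or $\tan\theta\le\sqrt2\,s$. After removing $\lambda$, each $y_n$ therefore has error $O(\varepsilon\varrho)$. Errors do not accumulate from frame to frame, because each saved value depends only on the current pair $(a,b)$.

In Algorithm 1, regard each stored value as a linear form in $y$. Apart from scale factors, every step is a butterfly or a rotation of two orthogonal forms of equal length. This includes the steps of the transposed subroutines of [1]. If each form is normalized to unit length, the algorithm thus becomes a product of $O(\log N)$ orthogonal layers with blocks of size at most two.

Normalizing does not change the relative error of any individual operation, and each block performs a bounded number of operations. Each layer therefore adds a normwise relative error $O(\varepsilon)$. Summing over the layers gives (21).

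## VI. IMDCT from MDCT

The windowed inverse MDCT (IMDCT) of a single frame is multiplication by $A^T$, up to normalization. Transposition preserves the number of irrational multiplications, so the bounds of Theorem 1 also hold for $A^T$.

For a stream, the windowed IMDCT with overlap-add is the transpose of the whole forward operator. Our network for one frame maps $N$ new samples and $N/2$ saved numbers to $N$ outputs and $N/2$ saved numbers. It has as many inputs as outputs, so its transpose also takes $C(N)$ flops.

The new saved numbers do not depend on the old ones. The transposed network can therefore be evaluated forward in time, completing each block of samples when the next frame of coefficients arrives. This finishes the proof of Theorem 2.

An overall normalization, such as the factor needed for perfect reconstruction, adds at most one flop. It can be absorbed into the odd-indexed scales $\lambda_{N,n}$ and the constants of steps 2 and 5. An extra multiplication arises only in the base case $N=4$ or in step 5 at $N=8$, and the recursion meets just one of these.

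## VII. Concluding remarks

For a single frame of even size, the sine window costs $N-o(N)$ irrational multiplications beyond the $2N-1$ that suffice without it. For a stream of power-of-two frames, it permits about $N/3$ fewer flops than the windowless algorithm of [1]. The first statement compares with a proven lower bound. The second compares two algorithms, and we do not claim that (3) is minimal.

Three questions remain open. First, for $N=2^m$, Theorem 1 determines the coefficient of $m$ only to within a factor of two. Second, the theorem does not settle the *amortized* multiplicative complexity of a stream. Lemma 1 cannot give more than the number of inputs plus outputs, which is $2N$ per frame in that setting, so a different method would be needed. Third, both of our arguments use the special angles of the sine window, and we do not know how far they extend to the Kaiser–Bessel-derived or Vorbis windows.
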